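# Straggler Delay of Wireless Federated Learning over Correlated Rayleigh Fading: Extreme Value Laws and Porous Doppler Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** An iteration of wireless federated learning (FL) waits for its slowest upload, and in large systems this delay is often modeled by the Gumbel law. We ask which time-varying channels actually produce that law. We consider $K\to\infty$ users with independent stationary Rayleigh channels, a common Doppler spectrum, and fixed payload, per-user bandwidth and signal-to-noise ratio. For every spectrum we find the exact asymptotic tail of one user's upload time. A spectrum of $M$ lines gives the slowest upload a Fréchet law of index $M$. A spectrum with a nonzero absolutely continuous part gives no nondegenerate limit law, and the delay concentrates on two adjacent slots. This case includes i.i.d., Gauss–Markov and Clarke fading. Our main result is geometric: an infinite closed set of Doppler frequencies yields the Gumbel law for every spectrum having it as support if and only if the set is porous.

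**Index Terms.** Wireless federated learning, delay analysis, extreme value theory, saddle point approximation, Doppler spectrum, porous sets.

## I. Introduction

In wireless FL, the base station cannot aggregate until every user has delivered its update. Over a fading channel, a user finishes when its accumulated mutual information reaches the model size. The uplink delay is therefore the largest of $K$ first passage times. Li *et al.* [1] studied this delay for Rayleigh fading that is independent from slot to slot. They approximated its distribution by the saddle point method, and their Corollaries 1 and 2 give a Gumbel limit for the iteration delay under a tail condition that is assumed but not verified.

Extreme value models are also used for synchronization delay in computing clusters [2] and for multiuser diversity, where heavy-tailed channel gains lead to Fréchet scaling [3]. The general theory [4], [5] reduces the limit law to the behavior of the residual waiting time. For integer-valued variables, Anderson [6] showed that a rapidly decaying tail excludes every limit law and confines the maximum to two values. Applying these results to a channel with memory requires ratios of very small outage probabilities, for which logarithmic estimates are too coarse.

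Accumulated mutual information over correlated Rayleigh slots has been studied for hybrid ARQ with a given number of rounds [7]. Lapidoth [8] related the high-SNR capacity of stationary fading to noisy prediction and to the zero set of the spectral density. The closest probabilistic work is that of Davis and Resnick [9] and Lifshits [10]. They used exponential tilting to find lower tails of a fixed infinite weighted sum of positive independent variables, and [9] deduced Gumbel limits. In our problem the functional is not quadratic in the channel, and the covariance eigenvalues change with the deadline. The limit law depends on how they change.

To our knowledge, it has not been asked which Doppler spectra make the Gumbel hypothesis true. The contributions of this paper are as follows.

- For every spectrum of infinite support, we prove a saddle point formula for the delay tail with relative error tending to zero. We also show that the residual delay is asymptotically a ratio of two Toeplitz determinants. No smoothness or mixing is assumed.
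- We show that the slowest upload has a Fréchet limit exactly when the spectrum has finitely many lines. Any absolutely continuous component forces concentration on two slots. In particular, the exact delay distribution in the model of [1] never satisfies the hypothesis of its Corollary 2.
- We prove that every spectrum with infinite porous support gives the Gumbel law. Conversely, every non-porous closed set is the support of a spectrum with no limit law.

Section II sets up the model. Section III states the general results, Section IV applies them to specific channels, and Section V concludes. The longer proofs are in the appendices.

## II. System Model

### A. Fading Model

Let $\mathbb T$ be the unit circle and $m$ its normalized Lebesgue measure. The uplink channel $(h_t)$ of a user is a centered, circularly symmetric, stationary complex Gaussian sequence with
$$\mathbb E\{h_t\bar h_{t'}\}=\int_{\mathbb T}\zeta^{t-t'}\,d\rho(\zeta).$$
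The Doppler spectrum $\rho$ is any finite nonzero measure. We absorb the transmit and noise powers into $h_t$, so the total mass $\bar\rho$ is the mean SNR. We write $f$ for the density, with respect to $m$, of the absolutely continuous part of $\rho$, and $\Gamma_d$ for the covariance matrix of $(h_1,\dots,h_d)$. The block fading model of [1] is $\rho=\bar\rho\,m$. Different users have independent channels with the same spectrum.

### B. Delay in One Iteration

We study one iteration whose starting slot is independent of the channels. Each user sends $S$ nats over bandwidth $B$ in slots of length $T_0$. Put $x=S/(BT_0)$. A user's upload time in slots, and its tail, are
$$\tau=\min\Big\{d:\sum_{t=1}^d\ln(1+|h_t|^2)\ge x\Big\},\qquad a_d=\Pr\{\tau>d\}.$$
The uplink delay of the system is $T_0D_K$, where $D_K=\max(\tau_1,\dots,\tau_K)$. Thus $\Pr\{D_K\le d\}=(1-a_d)^K$. Throughout, $x>0$ and $\rho$ are fixed.

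In the asynchronous downlink scheme of [1], each user first spends $\tau'$ slots receiving the model. We take the downlink channels to be i.i.d. across users and independent of the uplink channels. By stationarity, the iteration delay in slots is then the maximum of $K$ independent copies of $\tau+\tau'$, with $\tau$ and $\tau'$ independent.

### C. Extreme Value Laws

We say that $D_K$ *has a limit law* if some affine normalization of it converges to a nondegenerate distribution. Since $a_d>0$ for all $d$, only the Fréchet and Gumbel types can occur [4]. The Fréchet type requires $a_d$ to be regularly varying.

The Gumbel type occurs if and only if, for some positive function $r$, we have $\Pr\{\tau>t+ur(t)\mid\tau>t\}\to e^{-u}$ for all $u>0$ as $t\to\infty$ [4], [5]. This convergence is uniform in $u$ by monotonicity, and for integer-valued $\tau$ it forces $r(d)\to\infty$. The Gumbel condition is therefore
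$$\sup_{k\ge0}\Big|\frac{a_{d+k}}{a_d}-e^{-k/r_d}\Big|\to0\quad\text{for some sequence }r_d\to\infty. \tag{1}$$

## III. Delay Analysis over Correlated Fading

### A. Uplink Delay Distribution of One User

Put $L_d(s)=\ln\det(I+s\Gamma_d)$, with $L_0=0$. For $d\bar\rho>x$, the concave function $L_d(s)-sx$ has a unique maximizer $s_d>0$, which solves $L_d'(s_d)=x$. Define
$$C_d=s_d\Gamma_d(I+s_d\Gamma_d)^{-1},\qquad \sigma_d^2=\operatorname{tr}C_d^2,\qquad b_d=\frac1{s_d}\sum_{t=1}^d(C_d)_{tt}^2,$$
$$\ell_d(k)=L_{d+k}(s_d)-L_d(s_d),\qquad \kappa_n(s)=L_{n+1}(s)-L_n(s).$$
We have $0\preceq C_d\prec I$ and $\operatorname{tr}C_d=s_dx$. Hence
$$\sigma_d^2\le s_dx<d,\qquad 0\le b_d\le x. \tag{2}$$

**Lemma 1.** For every spectrum and every $s>0$,
$$e^{\kappa_n(s)}=\min\Big\{\int|P|^2\,d(m+s\rho):\ P\text{ a polynomial},\ \deg P\le n,\ P(0)=1\Big\}. \tag{3}$$
Thus $\kappa_n(s)$ is nonincreasing in $n$, and $\kappa_n(s)\ge\int\ln(1+sf)\,dm$. If $\rho$ has infinite support, then $\sigma_d\to\infty$, $s_d\to\infty$, and
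$$d\,\kappa_d(s_d)\ge\ell_d(d)\ge s_dx\ln2\to\infty. \tag{4}$$

*Proof:* See Appendix A. ∎

**Theorem 1.** If $\rho$ has infinite support, then as $d\to\infty$,
$$a_d=(1+o(1))\,\frac{e^{s_dx+b_d}}{\sqrt{2\pi}\,\sigma_d\det(I+s_d\Gamma_d)}, \tag{5}$$
and
$$\sup_{k\ge0}\Big|\frac{a_{d+k}}{a_d}-e^{-\ell_d(k)}\Big|\to0. \tag{6}$$

*Proof:* See Appendix B. ∎

The logarithm in the rate formula contributes only the bounded factor $e^{b_d}$. The quantity $e^{\kappa_n(s)}$ is the error in predicting $\sqrt s\,h_t$ plus unit white noise from its last $n$ values. So (6) says that a very late user finishes at a rate set by noisy channel prediction, with the saddle point acting as the observation gain.

### B. Limit Laws of the System's Uplink Delay

**Theorem 2.**

(i) Suppose that $\rho$ consists of $M$ atoms of masses $\rho_1,\dots,\rho_M$. Put $A=x^M/(M!\,\rho_1\cdots\rho_M)$. Then $a_d\sim Ad^{-M}$, and for $y>0$,
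$$\Pr\{D_K\le y(AK)^{1/M}\}\to\exp(-y^{-M}).$$

(ii) If $\rho$ has infinite support, the only possible limit law is the Gumbel law. It holds if and only if
$$\sup_{k\ge0}\big|e^{-\ell_d(k)}-e^{-k/r_d}\big|\to0\quad\text{for some sequence }r_d\to\infty. \tag{7}$$

(iii) If $f$ is not almost everywhere zero, then $a_{d+1}/a_d\to0$ and $D_K$ has no limit law. Moreover, there are integers $d_K$ with $\Pr\{D_K\in\{d_K,d_K+1\}\}\to1$.

*Proof:* See Appendix C. ∎

### C. Doppler Supports That Force the Gumbel Law

By Theorem 2, the Gumbel law requires a singular spectrum of infinite support. To obtain (7) we must also exclude *echoes*. If the channel nearly repeats itself after $d$ slots, its prediction error can drop abruptly when the observation window reaches length $d$. The following condition rules this out.

A closed set $E\subset\mathbb T$ is *porous* if there is $c>0$ such that every arc $I$ contains an open subarc of length $c|I|$ that misses $E$.

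**Lemma 2.** Let the support of $\rho$ be infinite and porous, and write $\kappa=\kappa_d(s_d)$. As $d\to\infty$, we have $\kappa\to0$ and, for each fixed $u>0$,
$$\kappa_{d+\lfloor u/\kappa\rfloor}(s_d)=(1+o(1))\,\kappa .$$

*Proof:* See Appendix D. ∎

The proof encodes echoes in an analytic function on the disc. After magnification by $1/\kappa$, this function becomes bounded and analytic outside a null subset of a line, and so it must be constant.

**Theorem 3.** Fix $x>0$ and an infinite closed set $E\subset\mathbb T$.

(i) If $E$ is porous, then $D_K$ has a Gumbel limit for every spectrum with support $E$. Condition (1) holds with $r_d=1/\kappa_d(s_d)$.

(ii) If $E$ is not porous, then there is a purely atomic spectrum with support $E$ for which $D_K$ has no limit law.

*Proof:* By Lemma 1, $k\,\kappa_{d+k}(s_d)\le\ell_d(k)\le k\kappa$. Lemma 2 then gives $\ell_d(k)=k\kappa+o(1)$ uniformly for $k\le u/\kappa$. For larger $k$, both $e^{-\ell_d(k)}$ and $e^{-k\kappa}$ are at most $e^{-u}+o(1)$. Letting $u\to\infty$ proves (7), and hence (i). Part (ii) is proved in Appendix E. ∎

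Part (ii) does not say that every spectrum on a non-porous set fails. For an individual spectrum, the criterion is (7).

### D. One Iteration Delay of the Asynchronous Downlink Scheme

**Corollary 1.** Consider the asynchronous scheme of Section II-B.

(i) If both links are stationary Rayleigh channels whose spectra have nonzero absolutely continuous parts, the iteration delay has no limit law and concentrates on two adjacent slots.

(ii) If the uplink spectrum has infinite porous support and $\mathbb E\{e^{\epsilon\tau'}\}<\infty$ for some $\epsilon>0$, the iteration delay has a Gumbel limit.

*Proof:* (i) By Theorem 2(iii), $\Pr\{\tau=j\}/\Pr\{\tau=j-1\}\to0$, and the same holds for $\tau'$. In each term of the convolution for $\Pr\{\tau+\tau'=d+1\}$, one index exceeds $d/2$. Lowering that index by one shows that this probability is $o(\Pr\{\tau+\tau'=d\})$. The ratio of consecutive tails therefore tends to zero, and the last paragraph of Appendix C applies.

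(ii) By (1), $a_{d-1}/a_d\to1$. Hence $a_{d-j}/a_d=O(e^{\epsilon j})$ uniformly in $d,j\ge0$. Dominated convergence gives $\Pr\{\tau+\tau'>d\}\sim a_d$, so (1) also holds for the sum. ∎

Part (i) covers the model of [1]. The tail condition in its Corollary 2 would imply a Gumbel limit, so the exact delay distribution cannot satisfy that condition.

## IV. Results for Specific Channel Models

Theorem 1 also gives the size of the delay.

**Corollary 2.**

(i) If $m\{f>0\}=m(\operatorname{supp}\rho)=\beta>0$, then the integers in Theorem 2(iii) satisfy
$$d_K\sim\frac{\ln K}{\beta\ln\ln K}.$$

(ii) Let $0<\gamma<1$, and suppose that $\rho(I)\asymp|I|^\gamma$ for all arcs $I$ centered on the support. Then $D_K$ has a Gumbel limit, and $\ln D_K/\ln\ln K\to1/\gamma$ in probability.

*Proof:* See Appendix F. ∎

Table I lists some consequences. Every channel in it has a Rayleigh marginal in each slot, so the differences come entirely from memory.

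**Table I. Uplink delay as $K\to\infty$**

| Doppler spectrum | Size of $D_K$ | Fluctuations |
|---|---|---|
| i.i.d. or Gauss–Markov | $\ln K/\ln\ln K$ | two slots |
| Clarke, maximum Doppler $f_D<1/(2T_0)$ | $\ln K/(2f_DT_0\ln\ln K)$ | two slots |
| Middle-thirds Cantor measure | $(\ln K)^{\log_23+o(1)}$ | Gumbel |
| $M$ lines | order $K^{1/M}$ | Fréchet |

For example, replacing Clarke fading by a fixed sum of sinusoids with Gaussian amplitudes changes the growth of the delay from sublogarithmic to polynomial.

Two countable supports illustrate Theorem 3. The set of angles $\{0\}\cup\{2^{-j}:j\ge1\}$ is porous, so any summable positive powers on it give the Gumbel law. The set $\{0\}\cup\{1/j:j\ge1\}$ is not porous, so some choice of powers gives no limit law. The latter set is covered by $O(\sqrt d)$ arcs of length $1/d$. Hence (6) and the estimate (12) below give $a_{d+1}/a_d\to1$. Here the obstruction is an echo, and the slot discreteness responsible for Anderson's phenomenon plays no role.

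## V. Conclusions

We determined how the Doppler spectrum of a stationary Rayleigh channel controls the slowest upload in a large FL system. Finite line spectra give the Fréchet law, and any absolutely continuous component gives concentration on two slots. The infinite supports that guarantee the Gumbel law are exactly the porous ones. These results are asymptotic in $K$ at fixed payload and concern one iteration. Payloads that grow with $K$, and the dependence between successive iterations, remain to be studied.

## Appendix A: Proof of Lemma 1

The matrix $I+s\Gamma_n$ is the Gram matrix of any $n$ consecutive powers of $\zeta$ in $L^2(m+s\rho)$. The ratio of consecutive Gram determinants is a squared distance, which gives the classical formula (3) and the monotonicity. By Jensen's inequality,
$$\ln\int|P|^2(1+sf)\,dm\ge\int\ln|P|^2\,dm+\int\ln(1+sf)\,dm.$$
The first term on the right is nonnegative when $P(0)=1$. This proves the lower bound on $\kappa_n(s)$.

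Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Gamma_d$, and put $c_j=s_d\lambda_j/(1+s_d\lambda_j)$. The best low-rank approximation formula reads
$$\sum_{j\ge M}\lambda_j=\min_{\dim V<M}\ \sum_{t=1}^d\operatorname{dist}^2_{L^2(\rho)}(\zeta^t,V). \tag{8}$$
Fix $M$. If the support is infinite, the least eigenvalue $\epsilon_M$ of $\Gamma_M$ is positive. Each block of $M$ consecutive terms on the right of (8) contributes at least $\epsilon_M$. If $c_M<1/2$, it follows that
$$x=\sum_j\frac{\lambda_j}{1+s_d\lambda_j}\ge\tfrac12\lfloor d/M\rfloor\epsilon_M,$$
which fails for large $d$. Thus eventually $\sigma_d^2\ge M/4$. Hence $\sigma_d\to\infty$, and $s_d\to\infty$ by (2).

On the span of $\zeta,\dots,\zeta^{2d}$ in $L^2(\rho)$, let $Y$ and $Y'$ be the sums of the operators $s\langle\cdot,\zeta^t\rangle\zeta^t$ over $1\le t\le d$ and $d<t\le2d$. Concavity of the log-determinant gives
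$$L_{2d}(s)=\ln\det(I+Y+Y')\ge\tfrac12\ln\det(I+2Y)+\tfrac12\ln\det(I+2Y')=L_d(2s).$$
Therefore $\ell_d(d)\ge\sum_j\ln(1+c_j)\ge s_dx\ln2$. The first inequality in (4) follows from the monotonicity of $\kappa_n$. ∎

## Appendix B: Proof of Theorem 1

We use two Gaussian inequalities.

- If $Z$ is a standard Gaussian vector and $q\ge1$, then $\|g(Z)-\mathbb Eg(Z)\|_q\le A_q\|\,|\nabla g(Z)|\,\|_q$ for smooth integrable $g$. The constant $A_q$ does not depend on the dimension [11].
- Let $Z_1,\dots,Z_d$ be centered jointly Gaussian vectors whose joint covariance is at most $\operatorname{diag}(p_t\operatorname{Cov}Z_t)$. Then $\mathbb E\prod_tg_t(Z_t)\le\prod_t\|g_t(Z_t)\|_{p_t}$ for nonnegative $g_t$ [12, Theorem 1].

Drop the index $d$ from $s_d,C_d,\sigma_d,b_d$. Let $Q_n=\sum_{t=1}^n|h_t|^2$ and $W_n=\sum_{t=1}^n\ln(1+|h_t|^2)$. Let $\tilde{\mathbb P}$ have density $e^{L_d(s)-sQ_d}$ with respect to the original law. Under $\tilde{\mathbb P}$, the vector $\xi=\sqrt s\,(h_1,\dots,h_d)$ is $\mathcal{CN}(0,C)$. Put
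$$\Xi=s(Q_d-x),\quad R=s(Q_d-W_d),\quad U=s(Q_{d+k}-Q_d),\quad V=s(W_{d+k}-W_d).$$
Then
$$a_{d+k}=e^{sx-L_d(s)}\,\tilde{\mathbb E}\big\{e^{\Xi}\,\mathbb I\{\Xi+V<R\}\big\}. \tag{9}$$

*Step 1: Concentration of $R$.* For $g\ge0$ we have $g^2/2-g^3/3\le g-\ln(1+g)\le g^2/2$. Also $\sum_tC_{tt}^3\le sx$. Hence $\tilde{\mathbb E}R=b+O(1/s)$.

As a function of $\xi$, $R$ satisfies $|\nabla R|^2\le4s^{-2}\sum_t|\xi_t|^6$. By Minkowski's inequality, every fixed $L^q$ norm of the right side is $O(1/s)$. Since $C\preceq I$, the first Gaussian inequality gives $\|R-b\|_q=O(s^{-1/2})$ for each $q$. For fixed $\epsilon\in(0,1)$, the event $\mathcal B=\{|R-b|>\epsilon\}$ therefore has $\tilde{\mathbb P}$-probability $O(s^{-q})$ for every $q$.

*Step 2: An exponential moment.* Put $\delta=x/(e^x-1)$. On $\{W_d<x\}$ we have $\ln(1+|h_t|^2)\ge\delta|h_t|^2$ for every $t\le d$. On this event,
$$R\le\sum_t\psi(|\xi_t|^2),\qquad \psi(v)=\min\{v^2/(2s),\,(1-\delta)v\}.$$
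Choose $p>1$ with $p(1-\delta)<1$. For a unit exponential variable $X$,
$$\mathbb Ee^{p\psi(X)}\le1+\frac p{2s}\mathbb E\{X^2e^{p(1-\delta)X}\}=1+O(1/s).$$
Since $C\preceq I$, the second Gaussian inequality applies with $p_t=1/C_{tt}$. Using $\psi(cv)\le c\psi(v)$ for $0\le c\le1$, we obtain
$$\tilde{\mathbb E}\{e^{pR}\mathbb I\{W_d<x\}\}\le\prod_t\big(\mathbb Ee^{p\psi(X)}\big)^{C_{tt}}=(1+O(1/s))^{sx}=O(1).$$
The integrand in (9) is at most $e^{R-V}\mathbb I\{W_d<x\}$. By Hölder's inequality, Step 1 and (2), the event $\mathcal B$ contributes $o(1/\sigma)$ to the expectation, uniformly in $k$.

*Step 3: Reduction to a quadratic form.* We have $0\le V\le U\le s(e^{V/s}-1)$. If $V\le s^{1/4}$, this gives $U\le V+\epsilon$ for large $d$. If $V>s^{1/4}$ and $\mathcal B$ does not occur, the integrand in (9) is at most $e^{x+1-s^{1/4}}=o(1/\sigma)$.

Define $J(y)=\tilde{\mathbb E}\{e^\Xi\,\mathbb I\{\Xi+U<y\}\}$. Its integrand is at most $e^y$, so for bounded $y$ the event $\mathcal B$ contributes $o(1/\sigma)$ here too. Uniformly in $k$, therefore,
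$$J(b-\epsilon)-o(1/\sigma)\le e^{L_d(s)-sx}a_{d+k}\le J(b+2\epsilon)+o(1/\sigma). \tag{10}$$

*Step 4: A local limit theorem.* Write $\ell=\ell_d(k)$. Extending the tilt to $d+k$ slots, with the same $s$, gives
$$J(y)=e^{-\ell}\int_{-\infty}^ye^vg(v)\,dv.$$
Here $g$ is the density of $\sum_jc_j'X_j-sx$, the $X_j$ are independent unit exponentials, and the $c_j'$ are the eigenvalues of $s\Gamma_{d+k}(I+s\Gamma_{d+k})^{-1}$ in decreasing order.

Eigenvalue interlacing gives $c_j'\ge c_j$, where $c_j=0$ for $j>d$. Moreover,
$$\sum_j(c_j'-c_j)\le\sum_j\ln\frac{1-c_j}{1-c_j'}=\ell.$$
So $g$ has mean in $[0,\ell]$ and variance $\sigma'^2\in[\sigma^2,\sigma^2+2\ell]$.

Since $c_j'\le1$, the standardized sum has Lyapunov ratio $O(1/\sigma')$. For $\sigma'^2\ge2$, its characteristic function has modulus
$$\prod_j(1+c_j'^2t^2/\sigma'^2)^{-1/2}\le(1+t^2/\sigma'^2)^{-\sigma'^2/2}\le(1+t^2/2)^{-1}.$$
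By Fourier inversion and dominated convergence, its density tends to the standard normal density, uniformly in the argument and in $k$.

Consequently $\sqrt{2\pi}\,\sigma g\le2$ for large $d$ and all $k$. For each fixed $\ell_*$, we also have $\sqrt{2\pi}\,\sigma g\to1$ on compact sets, uniformly over those $k$ with $\ell\le\ell_*$. For the other $k$, we have $\sqrt{2\pi}\,\sigma J(y)\le2e^{y-\ell_*}$. Letting $\ell_*\to\infty$ yields
$$\sqrt{2\pi}\,\sigma J(y)=e^{y-\ell}+o(1), \tag{11}$$
uniformly in $k$ and in bounded $y$.

Insert (11) into (10) and let $\epsilon\to0$. This gives
$$a_{d+k}=\frac{e^{sx+b-L_d(s)}}{\sqrt{2\pi}\,\sigma}\big(e^{-\ell_d(k)}+o(1)\big)$$
uniformly in $k\ge0$. Both (5) and (6) follow. ∎

## Appendix C: Proof of Theorem 2

(i) Write $h_t=\sum_{j=1}^MZ_j\zeta_j^t$, with independent $Z_j\sim\mathcal{CN}(0,\rho_j)$. Summing geometric series gives $Q_d=(d+O(1))\|Z\|^2$, with a deterministic error bound.

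On $\{W_d<x\}$ we have $Q_d<e^x$. Hence $|h_t|^2\le M\|Z\|^2=O(1/d)$ and $Q_d-W_d=O(1/d)$ on this event. Thus
$$\{Q_d<x\}\subset\{W_d<x\}\subset\{Q_d<x+O(1/d)\}.$$
As $y\downarrow0$, $\Pr\{\|Z\|^2<y\}\sim y^M/(M!\prod_j\rho_j)$. Therefore $a_d\sim Ad^{-M}$, and the limit of $(1-a_d)^K$ follows.

(ii) By (4) and (6), $a_{2d}/a_d\to0$. This excludes regular variation, and hence the Fréchet type. By (6), conditions (1) and (7) are equivalent.

(iii) The support is infinite, and Lemma 1 gives $\ell_d(1)\ge\int\ln(1+s_df)\,dm\to\infty$. By (6), $a_{d+1}/a_d\to0$.

This excludes both regular variation and (1). For the concentration we follow Anderson [6]. Choose $d=d_K$ with $\sqrt{a_da_{d+1}}\le1/K<\sqrt{a_{d-1}a_d}$. Then $Ka_{d-1}\to\infty$ and $Ka_{d+1}\to0$. Hence $\Pr\{D_K\le d-1\}\to0$ and $\Pr\{D_K\le d+1\}\to1$. ∎

## Appendix D: Proof of Lemma 2

Let $E=\operatorname{supp}\rho$. The displacement identity in Step 2 is the one underlying the Schur algorithm [13]. The limiting argument in Step 5 is in the spirit of Remling's work on right limits of Jacobi matrices [14].

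*Step 1: $\kappa\to0$.* By porosity, there is an integer $n\ge3$ such that, whenever an arc is cut into $n$ equal parts, one part misses $E$. Iterating, $E$ is covered by $N=O(d^\gamma)$ arcs of length $1/d$, where $\gamma=\ln(n-1)/\ln n<1$.

Put $p=\lceil\ln d\rceil$. On each arc, and for $1\le t\le d$, the function $\omega\mapsto e^{it\omega}$ is within $1/p!$ of a polynomial in $\omega$ of degree less than $p$. By (8), $\sum_{j>Np}\lambda_j\le d\bar\rho/(p!)^2$. Since $s_d<d/x$,
$$d\kappa\le L_d(s_d)\le Np\ln\Big(1+\frac{d^2\bar\rho}x\Big)+\frac{d^2\bar\rho}{x(p!)^2}=O(d^\gamma\ln^2d). \tag{12}$$
So $\kappa\to0$, while $d\kappa\to\infty$ by (4). Assume from now on that $\kappa\le1/2$.

*Step 2: An inequality for two analytic functions.* Put $\nu=s_d\rho$. Work in $L^2(m+\nu)$, with the inner product linear in its first argument.

Let $\varphi$ be the orthonormal polynomial of degree $d$. Its leading coefficient is $e^{-\kappa/2}$. Write $g^\#(z)=\overline{g(1/\bar z)}$ and $\varphi^*=z^d\varphi^\#$. The zeros of $\varphi$ lie in the open disc [15, Section 1.7], so $|\varphi|\le|\varphi^*|$ there.

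Put $p_j=\langle\varphi,\zeta^j\rangle$ and $q_j=\langle\varphi^*,\zeta^j\rangle=\bar p_{d-j}$. For $|z|<1$ define
$$H(z)=\sum_{j\ge0}p_{d+j}z^j,\qquad G(z)=\sum_{j\ge0}q_{d+j}z^j.$$
Then $H(0)=e^{\kappa/2}$ and $G(0)=0$.

Let $\mathcal P=\operatorname{span}(1,\dots,\zeta^{d-1})$. Let $\Pi$ and $\Pi'$ project onto the orthogonal complements of $\mathcal P$ and $\zeta\mathcal P$. Set $\Sigma(l,j)=\langle\Pi\zeta^l,\zeta^j\rangle$, which vanishes if either index is in $[0,d-1]$. Multiplication by $\zeta$ is unitary, and $\mathcal P\oplus\mathbb C\varphi=\zeta\mathcal P\oplus\mathbb C\varphi^*$. Hence
$$\Sigma(l,j)-\Sigma(l-1,j-1)=\bar p_lp_j-\bar q_lq_j. \tag{13}$$

Put $e_z=\sum_{j\ge0}\bar z^j\zeta^{d+j}$ and $e_z'=\sum_{j\ge0}z^j\zeta^{-1-j}$. Sum (13) over the index pairs $(d+l,d+j)$, $l,j\ge0$, with weights $\bar z^lz^j$. Then sum it over the pairs $(-l,d+j)$ with weights $w^lz^j$. The results are
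$$(1-|z|^2)\|\Pi e_z\|^2=|H(z)|^2-|G(z)|^2,$$
$$(w-z)\langle\Pi e_w',e_z\rangle=G(w)H(z)-H(w)G(z).$$
In particular, $\langle\Pi e_z',e_z\rangle=(G'H-GH')(z)$. The antiunitary map $g\mapsto\zeta^{d-1}\bar g$ preserves $\mathcal P$ and sends $e_z$ to $e_z'$. Thus $\|\Pi e_z'\|=\|\Pi e_z\|$.

In $L^2(m)$, the functions $e_z$ and $e_z'$ are orthogonal to each other and to $\mathcal P$. Since $m+\nu\ge m$, for $|\theta|=1$ we have
$$\|\Pi(e_z+\theta e_z')\|^2\ge\frac2{1-|z|^2}.$$
Minimizing over $\theta$ gives
$$(1-|z|^2)\,|G'H-GH'|\le|H|^2-|G|^2-1. \tag{14}$$

It follows that $\ln|H|$ is nonnegative and harmonic in the disc, with mean $\kappa/2$ on each centered circle. The function $F=G/H$ satisfies $|F|<1$ and $(1-|z|^2)|F'|\le1-|H|^{-2}\le2\ln|H|$. Consequently
$$(1-r^2)\int|F'(r\zeta)|\,dm(\zeta)\le\kappa,\qquad0\le r<1. \tag{15}$$

*Step 3: Reduction to a derivative bound.* We show that the lemma follows from
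$$\eta_d:=\kappa\max_{|z|=e^{-\kappa}}|F'(z)|\to0. \tag{16}$$
Write $F=\sum_{j\ge1}F_jz^j$. Taking $r=1-1/j$ in (15) gives $|F_j|\le e\kappa$.

Now let $r=e^{-\kappa}$. Then (15) gives $\int|F'(r\zeta)|\,dm\le1$. Splitting Parseval's sum at $j=\epsilon/\kappa$, we find
$$\int|F(r\zeta)|^2dm\le e^2\epsilon\kappa+\frac{\kappa^2}{\epsilon^2}\int|F'(r\zeta)|^2dm\le\Big(e^2\epsilon+\frac{\eta_d}{\epsilon^2}\Big)\kappa .$$
Under (16) the left side is $o(\kappa)$, because $\epsilon$ is arbitrary. Harnack's inequality gives $|H|\le e^2$ on this circle. For $k=\lfloor u/\kappa\rfloor$ we conclude that
$$\sum_{j=1}^k|q_{d+j}|^2\le e^{2u}\int|G(r\zeta)|^2dm=o(\kappa). \tag{17}$$

The Gram matrix of $\Pi'\zeta^{d+1},\dots,\Pi'\zeta^{d+k}$ is at least $I$, again because $m+\nu\ge m$. The projection of $\varphi^*$ onto their span therefore has squared norm at most the sum in (17). Since $\Pi'1=e^{\kappa/2}\varphi^*$, formula (3) gives
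$$e^\kappa\ge e^{\kappa_{d+k}(s_d)}\ge e^\kappa(1-o(\kappa)).$$
This is the assertion of the lemma. It remains to prove (16).

*Step 4: Continuation through the gaps of $E$.* Separating the integrals against $m$ and $\nu$ gives
$$H(z)=e^{-\kappa/2}+\int\frac{\bar\zeta^d\varphi(\zeta)}{1-z\bar\zeta}\,d\nu,\qquad G(z)=\int\frac{z\bar\zeta\,\overline{\varphi(\zeta)}}{1-z\bar\zeta}\,d\nu.$$
These formulas extend $H$ and $G$ analytically to $\mathbb C\setminus E$.

For $0\le j<d$, orthogonality says that the coefficient of $z^j$ in $\varphi$ is $-\int\bar\zeta^j\varphi\,d\nu$. Summing a finite geometric series, and then reflecting, we obtain
$$\varphi=z^dH+G^\#,\qquad\varphi^*=H^\#+z^dG. \tag{18}$$
In the disc we have $|\varphi|\le|\varphi^*|$ and $|G|\le|H|$. Thus (18) implies
$$|G^\#(z)|\le|H^\#(z)|+2|z|^d|H(z)|,\qquad0<|z|<1. \tag{19}$$

Also $\int|\varphi^*|^2dm\le1$ and $\varphi^*(0)=e^{-\kappa/2}$. The squared moduli of the other coefficients of $\varphi^*$ therefore sum to at most $\kappa$. For $|z|=e^{-\kappa y}$ with $y>0$, the Cauchy–Schwarz inequality gives
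$$|\varphi^*(z)|\le1+\sqrt{\kappa/(1-|z|^2)}\le2+y^{-1/2}.$$
Combining this with (18) and $|H|\ge1$, we get
$$\max\{|G|,|H|,|G^\#|,|H^\#|\}(z)\le(3+y^{-1/2})\,|H(z)|. \tag{20}$$

*Step 5: Magnification.* Suppose that $\eta_d$ stays away from zero along a subsequence. Let the maximum in (16) be attained at $e^{-\kappa}\zeta_d$. Put
$$\mathcal H_d(w)=H(\zeta_de^{i\kappa w}),\qquad\mathcal G_d(w)=G(\zeta_de^{i\kappa w}),\qquad E_d=\{v\in\mathbb R:\zeta_de^{i\kappa v}\in E\}.$$
The upper half-plane maps into the disc, and $w\mapsto\bar w$ corresponds to $z\mapsto1/\bar z$.

Pass to a subsequence along which $E_d$ converges to a closed, possibly empty, set $E_\infty$ in the Kuratowski sense. This means that every point of $E_\infty$ is a limit of points of $E_d$, and that every compact set missing $E_\infty$ eventually misses $E_d$.

For large $d$, a given bounded interval $I$ contains a gap of $E_d$ of length $c|I|$. A subsequential limit of these gaps is a gap of $E_\infty$ of the same length. Thus $E_\infty$ has no Lebesgue density points, and so it has measure zero.

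For every $y>0$, the mean value property gives
$$\int_{-\pi/\kappa}^{\pi/\kappa}\ln|\mathcal H_d(v+iy)|\,dv=\pi,$$
with a nonnegative integrand. By (20), the functions $\ln^+|\mathcal H_d|$ and $\ln^+|\mathcal G_d|$ are bounded in $L^1_{\rm loc}(\mathbb C)$. They are subharmonic off $E_d$. By the sub-mean-value inequality, they are eventually uniformly bounded on each compact subset of the connected open set $\Omega=\mathbb C\setminus E_\infty$. Montel's theorem gives, along a further subsequence, analytic limits $\mathcal H$ and $\mathcal G$ on $\Omega$.

In the upper half-plane, (14) gives $|\mathcal H|\ge1$ and $|\mathcal G|\le|\mathcal H|$. In the lower half-plane, (19) also gives $|\mathcal G|\le|\mathcal H|$, because $|z|^d=e^{-d\kappa y}\to0$. So the meromorphic function $\mathcal G/\mathcal H$ is bounded by one on $\Omega$, and is therefore analytic there.

Painlevé's theorem states that closed sets of zero length are removable for bounded analytic functions [16]. Thus $\mathcal G/\mathcal H$ extends to a bounded entire function, which must be constant. But $|(\mathcal G_d/\mathcal H_d)'(i)|=e^{-\kappa}\eta_d$ stays away from zero. This contradiction proves (16). ∎

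## Appendix E: Proof of Theorem 3(ii)

We place spectral lines near arithmetic progressions in $E$. The presence of such progressions in non-porous sets is known; see [17].

**Claim.** Given a nonzero finitely supported spectrum on $E$ and a mass $\eta>0$, one can add finitely many atoms in $E$, of total mass $\eta$, so that
$$\ell_d(k)>0.096,\qquad\ell_d(10k)<0.95 \tag{21}$$
for some $k$ and some $d$. The value $d$ can be made arbitrarily large.

Let the given spectrum have $M$ atoms, and put $N=100M$. Since $E$ is not porous, for each $\epsilon>0$ there is an arc $I$ in which every open subarc of length $\epsilon|I|$ meets $E$. The old atoms cut $I$ into at most $M+1$ pieces. Let $\omega_c$ be the midpoint of the longest piece.

Let $d$ be the smallest multiple of $10N$ with $d\ge\epsilon^{-1/2}/|I|$, and put $k=d/(10N)$. As $\epsilon\to0$, we have $d|I|\to\infty$ and $\epsilon|I|=o(1/d)$.

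For small $\epsilon$, the progression of $N$ angles centered at $\omega_c$ with spacing $2\pi/d$ lies in $I$. Move each of its points by at most $\epsilon|I|$ to a point of $E$, and give each mass $\eta/N$.

List all the angles, old and new, as $\omega_1,\dots,\omega_{M+N}$, and let $\Delta$ be the diagonal matrix of their masses. Put $v_t=(e^{it\omega_j})_j$ and $Y_n=\sum_{t=1}^nv_tv_t^*$. As $\epsilon\to0$, we have $Y_d/d\to I$. Indeed, two new angles differ by $2\pi j/d+o(1/d)$ with $0<|j|<N$, while for any other pair the distance multiplied by $d$ tends to infinity.

All $M+N$ nonzero eigenvalues of $\Gamma_d$ therefore tend to infinity, and $s_d\to(M+N)/x$. Hence $Z=(s_d\Delta)^{-1}+Y_d=d(I+o(1))$. Sylvester's determinant identity gives
$$\ell_d(n)=\ln\det(I+X_n),\qquad X_n=Z^{-1/2}(Y_{d+n}-Y_d)Z^{-1/2}.$$
The matrix $Y_{d+n}-Y_d$ is unitarily equivalent to $Y_n$. Thus $\operatorname{tr}X_k\to0.101$ and $\operatorname{tr}X_{10k}\to1.01$. For small $\epsilon$,
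$$\ell_d(k)\ge\ln(1+\operatorname{tr}X_k)>0.096.$$

Now take $n=10k=d/N$. Every new angle is within $\pi/n$ of $\omega_c$, so $|\sum_{t=1}^ne^{it(\omega_j-\omega_c)}|\ge2n/\pi$ for those angles. Hence
$$\|Y_n\|\ge\frac1n\Big\|\sum_{t=1}^ne^{-it\omega_c}v_t\Big\|^2\ge\frac{4Nn}{\pi^2}=\frac{4d}{\pi^2}.$$
So the largest eigenvalue of $X_{10k}$ eventually exceeds $0.4$. Using $\ln(1+y)\le y$ for the other eigenvalues, we get
$$\ell_d(10k)\le1.01-0.4+\ln1.4+o(1)<0.95.$$
This proves the claim.

For fixed $d$ and $k$, the saddle point and the quantities in (21) depend continuously on finitely many moments of the spectrum. The strict inequalities therefore survive any sufficiently small further addition of mass.

Choose a sequence dense in $E$. At stage $j$, add an atom at its $j$th point, and then apply the claim with some $d\ge j$. Take the successive masses summable, and so small that all earlier instances of (21) survive in the limit. The resulting spectrum is purely atomic, has support $E$, and satisfies (21) for arbitrarily large $d$.

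If (7) held, then along these $d$ we would have both $k/r_d\ge0.096-o(1)$ and $10k/r_d\le0.95+o(1)$. This is impossible. By Theorem 2(ii), there is no limit law. ∎

## Appendix F: Proof of Corollary 2

By (2) and (5),
$$-\ln a_d=\max_{s\ge0}\{L_d(s)-sx\}+O(\ln d). \tag{22}$$

(i) Take $s=d$ in (22). Lemma 1 and Fatou's lemma give
$$-\ln a_d\ge d\int\ln(1+d\cdot f)\,dm-O(d)\ge(\beta-o(1))\,d\ln d.$$

For the reverse bound, fix $\epsilon>0$. Choose a real trigonometric polynomial $\chi\le0$ with $\chi\le-1$ on the support and $\int\chi\,dm\ge-\beta-\epsilon$. Write $\chi-\int\chi\,dm=2\operatorname{Re}g$, where $g$ is a polynomial with $g(0)=0$. A sufficiently long Taylor section $P$ of $e^g$ satisfies $P(0)=1$ and $|P|^2\le e^{\chi+\beta+2\epsilon}$ on $\mathbb T$.

Use $P^{\lceil\ln d\rceil}$ in (3), and recall that $s_d<d/x$. This gives $\kappa_n(s_d)\le(\beta+2\epsilon)\ln d+O(1)$ for all but $O(\ln d)$ values of $n$. For the remaining values, $\kappa_n(s_d)\le\kappa_0(s_d)=O(\ln d)$. Summing over $n<d$ and letting $\epsilon\to0$ yields $-\ln a_d\sim\beta d\ln d$. The claim follows from $a_{d_K+1}\le1/K\le a_{d_K-1}$.

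(ii) Cut an arc into $n$ equal parts. If every part meets the support, comparing masses gives $n^{1-\gamma}=O(1)$. Hence the support is porous, and Theorem 3 applies. The same packing argument covers the support by $O(d^\gamma)$ arcs of length $1/d$. So (12) and (22) give $-\ln a_d=O(d^\gamma\ln^2d)$.

For a polynomial $P$ of degree less than $d$ and an arc $I$, we have
$$\sup_I|P|^2\le\frac1{|I|}\int_I|P|^2+2\int_I|PP'|.$$
Sum this over $d$ equal arcs covering $\mathbb T$, each of $\rho$-mass $O(d^{-\gamma})$, and use $\|P'\|_{L^2(m)}\le d\|P\|_{L^2(m)}$. This gives $\lambda_1\le A_0d^{1-\gamma}$ for a constant $A_0$. Since $\sum_j\lambda_j=d\bar\rho$, concavity of the logarithm gives
$$L_d(d^\gamma)\ge\frac{\bar\rho}{A_0}\,d^\gamma\ln(1+A_0d).$$
By (22), $-\ln a_d=d^{\gamma+o(1)}$. The claim now follows from $\Pr\{D_K\le d\}=(1-a_d)^K$. ∎
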